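# The asymptotic strength of the triangle and multi-row closures on random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Cornuéjols and Molinaro showed that split cuts nearly solve a random relaxed corner polyhedron that has a fixed number of rows, many rays, and costs bounded away from zero. This leaves open how much triangle cuts add on typical instances where split cuts leave a gap. We answer the question for corners whose lattice is Haar-random, allowing cuts from all integer combinations of the rows.

As the dimension grows, the ratio of the triangle closure bound to the split closure bound converges in probability to an explicit constant $\gamma_2\approx1.22$. A single triangle of Type 2 achieves the whole gain, and triangles of Type 1 achieve none. For every fixed $k$, the corresponding ratio for $k$-row cuts converges to the value $\gamma_k$ of an entropy problem over lattice-free sets. We show that $\gamma_k$ is at least $\frac15\sqrt{\log_2k}$ and at most the subspace flatness constant.

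The same constants appear, as iterated limits, in two concrete settings. The first is the average-cost gap of almost every relaxed corner polyhedron under log-uniform costs of growing range. The second is the gap of a random pure integer corner relaxation with a growing prime denominator.

## 1 Introduction

Consider the relaxed corner polyhedron of Andersen et al. [2]:

$$\min\Big\{cs\;:\;x=f+\sum_{j=1}^n r^js_j,\quad s\ge0,\quad x\in\mathbb Z^m\Big\}.\tag{RCP}$$

Following [7], we call $\mathcal E=\langle f,r^1,\dots,r^n\rangle$ an *ensemble* and write $P(\mathcal E)$ for the set of feasible vectors $s$. The linear relaxation has value zero. Hence the ratio between the bounds given by two families of cuts is also the ratio between the amounts of gap that they close.

**Intersection cuts.** A closed convex set $L\subseteq\mathbb R^d$ with nonempty interior is *lattice-free* if its interior contains no integer point. For $b\in L$ let

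$$\psi_{L-b}(r)=\inf\{\lambda>0: b+r/\lambda\in L\}.$$

If $U$ is an integer $d\times m$ matrix and $Uf$ lies in the interior of a lattice-free set $L$, then the intersection cut [5]

$$\sum_{j=1}^n\psi_{L-Uf}(Ur^j)\,s_j\ge1$$

is valid for $P(\mathcal E)$. We call it a *$k$-row cut* when $d\le k$. The *$k$-row closure* $C_k(\mathcal E)$ is the set of $s\ge0$ satisfying all $k$-row cuts. The split closure is $S(\mathcal E)=C_1(\mathcal E)$. The triangle closure $T(\mathcal E)$ uses the cuts in which $d=2$ and $L$ is a triangle.

**Strength of relaxations.** In the worst case the triangle closure is stronger than the split closure by an unbounded factor [6]. Experiments with multi-row cuts show far smaller gains [11, 19]. Basu, Cornuéjols and Molinaro [7] proposed to explain the difference by averaging over the costs. They fix $m$, take many random unit rays, and draw the costs uniformly from $[\epsilon,1]$. In that regime simple split cuts already close almost all of the gap.

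That theorem compares the two closures when there is almost nothing left for triangle cuts to do. Its cost distribution also depends on the units in which the variables are measured. A distribution that ignores units should be uniform in the logarithms of the costs. We therefore study the distribution $\mathcal L_\epsilon$ under which the numbers $\log c_j$ are independent and uniform on $[\log\epsilon,0]$, and we let $\epsilon\to0$.

**Our results.** For $n\ge m\ge5$ and almost every ensemble, the $\mathcal L_\epsilon$-average of the ratio between the triangle and split bounds has a limit as $\epsilon\to0$. This limit depends only on $m$. As $m\to\infty$ it tends to

$$\gamma_2=\max_{1\le a\le2}\ \frac{\Gamma(a)\,e^{(a-1)(1-\Psi(a))}+e^{\Psi(a)-1}}{a}\approx1.2200,\qquad\Psi=\Gamma'/\Gamma.\tag{1}$$

So in this limit triangle cuts close 22% more gap than split cuts. Adding all other two-row cuts does not change the constant.

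The average is governed by a Haar-random lattice, and our main theorem is about that model. For each fixed $k$, it identifies the limiting advantage $\gamma_k$ of the $k$-row closure as the value of an entropy problem (Theorem 1). We solve this problem for $k=2$ (Theorem 2). An optimal set is a thin Type 2 triangle, of lattice width about $1.24$. For general $k$ we show that $\gamma_k$ is unbounded but grows at most polylogarithmically (Theorem 3). Theorem 4 transfers these results to the average-cost measure. Theorem 5 transfers them to random pure integer corner relaxations with a large prime denominator and any fixed positive costs.

These results concern one round of cuts at one corner, and they say nothing about the complexity of separation. We give no rate for the limits in $\epsilon$ or in the denominator. In the $n$-dimensional Haar model the integer optimum is about $n/e^2$ times the split bound, so every closure considered here leaves most of the gap open.

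**Related work.** Besides [7], the closest papers are the probabilistic comparisons of He et al. [16] and Del Pia et al. [12]. Both concern two rows and individual cuts. The first compares split cuts with Type 1 triangle cuts. The second bounds the probability that one given cut improves much on the split closure. Worst-case comparisons appear in [3, 6, 8]. None of these papers determines a limiting ratio other than one between two closures.

Random lattices have been used to study the optimal values of group problems [1, 20]. Our entropy condition expresses a familiar principle: a configuration occurs in a random structure when none of its quotients is too rare. We borrow this principle from work on random energy models [9] and random linear codes [21]. As in [7], our lower bounds come from averaging cuts. The planar computation uses the inequality between area and lattice width of Averkov and Wagner [4].

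## 2 Preliminaries

**Measures of strength.** As in [7], for two relaxations $K,K'$ and a cost distribution $\mathcal C$ we put

$$\operatorname{gap}(K,K',c)=\frac{\inf\{cs:s\in K\}}{\inf\{cs:s\in K'\}},\qquad \operatorname{avg}(K,K',\mathcal C)=\mathbb E_{c\sim\mathcal C}\operatorname{gap}(K,K',c).$$

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

**Random model.** Suppose that $m=n$ and that the matrix $R$ of rays is invertible. Then $P(\mathcal E)$ is the intersection of $\mathbb R^n_+$ with the *grid*, or translated lattice,

$$\omega=R^{-1}(\mathbb Z^n-f)=\Lambda+v.$$

The integer combinations of the rows of $R$ form the dual lattice $\Lambda^*$. Thus the $k$-row cuts are the inequalities

$$\sum_{j=1}^n\psi_{L-b}(A^j)s_j\ge1,\tag{2}$$

where $A$ has $d\le k$ rows, all in $\Lambda^*$, the vectors $A^j$ are its columns, and $b\in(\mathbb Z^d-Av)\cap\operatorname{int}L$. In particular the closures depend only on $\omega$.

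After rescaling the variables and the objective, we may take $c=(1,\dots,1)$ and $\det\Lambda=1$. For $K\in\{S,T,C_k,P\}$ let $z_K(\omega)$ be the infimum of $\sum_js_j$ over $K$.

The space $\Omega_n$ of grids of determinant one has a unique probability measure invariant under volume-preserving affine maps. Under this measure $\Lambda$ and $\Lambda^*$ are Haar-distributed, and $v$ is uniform on $\mathbb R^n/\Lambda$. This is what we mean by a *random grid*. An event holds *with high probability* (w.h.p.) if, for all large $n$, it fails with probability at most $e^{-\theta n}$. Here $\theta>0$ depends only on the fixed parameters.

A *$d$-frame* is a $d\times n$ matrix with linearly independent rows in $\Lambda^*$. It is *primitive* if its rows extend to a basis of $\Lambda^*$. We use the mean value formulas of Siegel and Rogers [23, 24]. For $d<n$ and measurable $F\ge0$ on $\mathbb R^{d\times n}$,

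$$\mathbb E\sum_{\text{frames }A}F(A)=\int F,\qquad \mathbb E\sum_{\text{primitive }A}F(A)=\frac{\int F}{\zeta(n)\cdots\zeta(n-d+1)}.\tag{3}$$

In particular,

$$\Pr\big(\Lambda^*\text{ has a nonzero vector }a\text{ with }|a|_1<\alpha n\big)\le\frac{(2\alpha n)^n}{n!}\le(2e\alpha)^n.\tag{4}$$

Given $\Lambda$ and a $d$-frame $A$, the vector $Av$ is uniform modulo $\mathbb Z^d$.

**An entropy problem.** Let $h$ denote differential entropy, with $h=-\infty$ for a law that has no density. A random vector $X\in\mathbb R^d$ is *admissible* if $\mathbb E|X|<\infty$ and

$$h(\pi X)\ge0\quad\text{for every integer matrix }\pi\text{ with }d\text{ columns and independent rows}.$$

Admissibility is preserved by unimodular maps. Define

$$\gamma(L)=\sup\Big\{\frac1{e\,\mathbb E\,\psi_{L-b}(X)}: b\in\operatorname{int}L,\ X\text{ admissible}\Big\},\qquad\gamma_k=\sup_L\gamma(L),\tag{5}$$

where $L$ ranges over the lattice-free sets of dimension at most $k$. It suffices to consider compact sets, which we call *bodies*, because we can add an arbitrarily small multiple of $|\cdot|$ to $\psi_{L-b}$.

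The following three facts are proved in Appendix A.

**Lemma 1.** *If $L$ is a body and $\pi$ is an integer matrix with $r$ independent rows, then $\gamma(L)\le\frac1r\big(r!\operatorname{vol}(\pi L)\big)^{1/r}$. Moreover, $\gamma_1=1$.*

Taking $r=1$ and using the flatness theorem [17], we see that each $\gamma_k$ is finite.

**Lemma 2.** *Let $L\subseteq\mathbb R^d$ be a body, $b\in L$ and $0<\eta<1$. There is $b'\in\operatorname{int}L$ such that, for all $x$,*

$$\psi_{L-b'}(x)\le\frac{\psi_{L-b}(x)}{1-\eta},\qquad\psi_{L-b'}(-x)\le\frac{d+1}\eta\,\psi_{L-b'}(x).$$

In particular, for a body we may allow boundary points $b$ in (5).

**Lemma 3.** *Let $Y,X^1,\dots,X^l$ be independent admissible vectors. Let $w_i=w_i(Y)$ be positive and integrable, with $\mathbb E\log w_i=0$. Then $(Y,w_1X^1,\dots,w_lX^l)$ is admissible.*

## 3 Closures of a random grid

**Theorem 1.** *Fix $k\ge1$ and $\delta>0$. A random grid $\omega\in\Omega_n$ satisfies w.h.p.*

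$$|z_{C_k}(\omega)-e\gamma_k|\le\delta.$$

*Moreover, for each fixed lattice-free body $L$, the cuts generated by $L$ alone give w.h.p. a bound of at least $e\gamma(L)-\delta$.*

Since $\gamma_1=1$, the ratio $z_{C_k}/z_S$ converges to $\gamma_k$ in probability.

The idea is to regard the columns of a frame as a sample from a distribution $X$. By (3), the expected number of frames that resemble $X$ is about $e^{nh(X)}$. Each such frame $A$ also produces the frame $\pi A$, which resembles $\pi X$. So all these entropies must be nonnegative. We show that this is the only obstruction.

### 3.1 Every cut has a large mean coefficient

Call $\psi:\mathbb R^d\to[0,\infty)$ a *lattice-free gauge* if it is sublinear and, for some $b$, satisfies $\psi(z-b)\ge1$ for all $z\in\mathbb Z^d$. These are exactly the functions $\psi_{L-b}$ with $L$ lattice-free and $b\in\operatorname{int}L$. Put

$$\bar\psi(A)=\frac1n\sum_j\psi(A^j),\qquad\sigma_k(\Lambda)=\inf\bar\psi(A).$$

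The infimum is over all $d\le k$, all $d$-frames $A$ and all lattice-free gauges $\psi$ on $\mathbb R^d$.

**Lemma 4.** $z_{C_k}(\omega)\le1/\sigma_k(\Lambda)$.

*Proof.* Consider a cut (2). We have $A\ne0$, since otherwise $b$ would be an integer point in the interior of $L$. After a unimodular change of coordinates in $\mathbb R^d$, the matrix $A$ consists of a $d'$-frame followed by zero rows. The entries of $b$ in the zero rows are integers. Hence the restriction of $\psi_{L-b}$ to $\mathbb R^{d'}\times\{0\}$ is a lattice-free gauge.

The mean coefficient of the cut is therefore at least $\sigma_k(\Lambda)$. If this number is positive, the point with all coordinates equal to $1/(n\sigma_k(\Lambda))$ satisfies every $k$-row cut. □

Next we reduce to finitely many gauges.

**Lemma 5.** *Fix $k$ and $0<\eta<1$. There is a finite set $\mathcal F$ of lattice-free gauges in dimensions at most $k$, each positive away from the origin, with the following property. Suppose that $|a|_1\ge n/10$ for all nonzero $a\in\Lambda^*$, and that $\sigma_k(\Lambda)<(1-\eta)^{k+1}t$ with $t\le1$. Then $\bar\psi(A)<t$ for some $\psi\in\mathcal F$ and some frame $A$.*

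*Proof.* Start with $\psi$ and $A$ such that $\bar\psi(A)<(1-\eta)^{k+1}t$. Add a small multiple of $|\cdot|$ to $\psi$ and apply Lemma 2. We may then assume that $\psi$ is positive away from the origin, that $\bar\psi(A)<(1-\eta)^kt$, and that

$$\psi(-x)\le C_1\psi(x),\qquad C_1=(k+1)/\eta.\tag{6}$$

Suppose that $\psi(u)<\eta$ for a nonzero integer vector $u$. We may take $u$ primitive, and after a unimodular change of coordinates $u=e_d$. Then $d\ge2$, because for $d=1$ some point of $\mathbb Z-b$ lies in $[0,1)$. Define

$$\psi'(x')=\frac1{1-\eta}\min_{y\in\mathbb R}\psi(x',y),\qquad x'\in\mathbb R^{d-1}.$$

Let $b'$ consist of the first $d-1$ entries of $b$, and let $x'\in\mathbb Z^{d-1}-b'$. Increasing any $y$ by less than one moves $(x',y)$ into $\mathbb Z^d-b$ and raises $\psi$ by at most $\eta$. Thus $\psi'(x')\ge1$, and $\psi'$ is a lattice-free gauge. It is still positive away from the origin and satisfies (6).

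Replace $\psi$ by $\psi'$ and delete the last row of $A$. This multiplies $\bar\psi(A)$ by at most $1/(1-\eta)$. After at most $k-1$ such steps we have

$$\bar\psi(A)<(1-\eta)t,\qquad\psi(u)\ge\eta\ \text{ for all }u\in\mathbb Z^d\setminus\{0\}.$$

Consider the norm $\|x\|=\max\{\psi(x),\psi(-x)\}$ and its dual $\|\cdot\|_*$. For a nonzero integer row vector $y$, the vector $yA$ is a nonzero element of $\Lambda^*$. Hence

$$n/10\le|yA|_1\le\|y\|_*\sum_j\|A^j\|\le C_1n\|y\|_*.$$

By John's theorem there is a matrix $M$ with $|Mx|\le\|x\|\le\sqrt d\,|Mx|$. We have just bounded from below the shortest nonzero vectors of both $M\mathbb Z^d$ and its dual. Minkowski's theorem, applied to the dual, bounds $|\det M|$ from above. By Mahler's compactness criterion, a further unimodular change of coordinates gives

$$|x|/C_2\le\psi(x)\le C_2|x|,$$

where $C_2$ depends only on $k$ and $\eta$.

The lattice-free gauges satisfying these bounds are equicontinuous on the unit sphere. So they contain a finite set $\mathcal F$ such that each of them is at least $(1-\eta)\psi_0$ for some $\psi_0\in\mathcal F$. Then $\bar\psi_0(A)<t$. □

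**Lemma 6.** *Fix a lattice-free gauge $\psi$ on $\mathbb R^d$, with $d\le k$, that is positive away from the origin. Fix $0<t<1/(e\gamma_k)$. Then w.h.p. no $d$-frame satisfies $\bar\psi(A)\le t$.*

*Proof.* The set $\mathcal M$ of probability measures $\mu$ on $\mathbb R^d$ with $\int\psi\,d\mu\le t$ is weakly compact and has bounded first moments. By (5), no member of $\mathcal M$ is admissible. So for each $\mu\in\mathcal M$ there is an integer matrix $\pi$, with $r$ independent rows, such that the image $\nu$ of $\mu$ under $\pi$ has negative entropy.

Let $q$ be the probability density on $\mathbb R^r$ proportional to $(1+|y|)^{-r-1}$. The Donsker–Varadhan formula for relative entropy [13, Lemma 6.2.13] gives

$$h(\nu)=\inf_g\Big\{-\int(g+\log q)\,d\nu+\log\int e^gq\Big\},$$

where $g$ ranges over the bounded continuous functions. Hence there is a continuous function $V$ of logarithmic growth with $\int e^{-V}=1$ and $\int V(\pi x)\,d\mu<0$.

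The last integral is weakly continuous on $\mathcal M$, by uniform integrability. By compactness, there are finitely many pairs $(\pi,V)$ and a number $\theta>0$ such that every $\mu\in\mathcal M$ satisfies $\int V(\pi x)\,d\mu<-\theta$ for one of these pairs.

If $\bar\psi(A)\le t$, the empirical distribution of the columns of $A$ belongs to $\mathcal M$. For one of our pairs, the frame $B=\pi A$ then satisfies $\sum_jV(B^j)<-\theta n$. By (3), the probability that such a frame exists is at most

$$e^{-\theta n}\int\prod_je^{-V(B^j)}\,dB=e^{-\theta n}.$$

A union bound over the pairs finishes the proof. □

### 3.2 Admissible distributions yield cuts

Fix a lattice-free body $L\subseteq\mathbb R^d$, a point $b_0\in\operatorname{int}L$ and $0<\eta<1$. Write $\psi=\psi_{L-b_0}$. Fix an admissible vector $X$ for which every $h(\pi X)$ is strictly positive. Let $\varphi$ and $\varphi_\pi$ be the densities of $X$ and $\pi X$.

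Since $X$ has a density, we can choose $0<\alpha<1/10$ and $\beta$ such that

$$2\alpha|y|\le\mathbb E|yX|\le\beta|y|/2\qquad\text{for all row vectors }y\in\mathbb R^d.$$

Let $\mathcal G$ be the event that $|a|_1\ge\alpha n$ for all nonzero $a\in\Lambda^*$. It holds w.h.p. by (4).

The *relation lattice* of two $d$-frames $A,A'$ is $\{(y,y')\in\mathbb Z^{2d}:yA=y'A'\}$.

**Lemma 7.** *On $\mathcal G$, the relation lattices of pairs of $d$-frames whose rows have $\ell_1$ norm at most $\beta n$ belong to a finite set that depends only on $d$ and $\beta/\alpha$.*

*Proof.* Among the $2d$ rows choose a basis $a_1,\dots,a_r$ of their span, and let $a_0$ be any of the other rows. Consider the $(N+1)^{r+1}$ combinations of $a_0,\dots,a_r$ with coefficients in $\{0,\dots,N\}$. They lie in an $r$-dimensional ball of $\ell_1$ radius $(r+1)N\beta n$. By volume comparison, this ball contains at most $(1+2(r+1)N\beta/\alpha)^r$ points of $\Lambda^*$.

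For $N$ large in terms of $d$ and $\beta/\alpha$, two of the combinations coincide. This gives a relation with coefficients bounded by $N$ in which $a_0$ occurs. These relations span the space of all relations, and the relation lattice is the set of integer points in that space. □

Suppose now that $A$ and $A'$ are primitive and that their relation lattice is nonzero, with basis matrix $(\pi\mid\pi')$. The rows of $B=\pi A=\pi'A'$ form a basis of the intersection of the two row lattices. This intersection is primitive in each of them. Hence $\pi$ and $\pi'$ extend to unimodular matrices $U$ and $U'$, and

$$UA=\binom BD,\qquad U'A'=\binom B{D'},\tag{7}$$

where the rows of $B,D,D'$ together are linearly independent.

For each nonzero relation lattice from Lemma 7 that can arise in this way, fix one choice of $\pi,\pi',U,U'$. Let $\Pi$ be the resulting finite set of matrices $\pi$. Choose $\theta>0$ smaller than $h(\pi X)$ for all $\pi\in\Pi$.

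Call a matrix $A\in\mathbb R^{d\times n}$ *typical* if

$$\alpha n|y|\le|yA|_1\le\beta n|y|\quad\text{for all }y\in\mathbb R^d,\tag{8}$$

$$\prod_j\varphi_\pi(\pi A^j)\le e^{-\theta n}\quad\text{for all }\pi\in\Pi.\tag{9}$$

Let $F(A)=\prod_j\varphi(A^j)$ for typical $A$, and $F(A)=0$ otherwise. By the law of large numbers, $\int F\to1$. For (8) we use here that pointwise convergence of seminorms on $\mathbb R^d$ is uniform on the sphere.

Choose a cube $Q\subseteq\operatorname{int}L$ around $b_0$, of side less than one, such that $\psi_{L-b}\le(1+\eta)\psi$ for all $b\in Q$. Let $\chi$ be the indicator function of $Q+\mathbb Z^d$ divided by $\operatorname{vol}Q$. Define the finite sums

$$Y_0=\sum_{\text{primitive }A}F(A)\chi(-Av),\qquad Y_j=\sum_{\text{primitive }A}F(A)\chi(-Av)\psi(A^j)\quad(1\le j\le n).$$

**Lemma 8.** *With high probability, $Y_0\ge1-\eta$ and $Y_j\le\mathbb E\psi(X)+\eta$ for all $j\ge1$.*

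*Proof.* Let $Y$ be one of these sums, with weight $w(A)$ equal to $1$ or to $\psi(A^j)$. Put $\mu=\int Fw$. For $Y_0$ we have $\mu\to1$, and for the other sums $\mu\le\mathbb E\psi(X)$. By (8), $w=O(n)$ on typical matrices.

*First moment.* By (3), $\mathbb EY=\mu(1-O(2^{-n}))$. A vector of $\Lambda^*$ in the row space of a primitive frame is an integer combination of its rows. If the frame is typical and the vector is nonzero, then (8) shows that its $\ell_1$ norm is at least $\alpha n$. Thus any vector that violates $\mathcal G$ is independent of the frame. Applying (3) to $(d+1)$-frames gives $\mathbb E[Y\mathbf 1_{\mathcal G^c}]\le\mu(2e\alpha)^n$. Therefore

$$\mathbb E[Y\mathbf 1_{\mathcal G}]\ge\mu\big(1-O(2^{-n})-(2e\alpha)^n\big).\tag{10}$$

*Second moment.* Expand $Y^2$ as a sum over pairs $(A,A')$. If the $2d$ rows are independent, then $(Av,A'v)$ is uniform modulo $\mathbb Z^{2d}$. By (3), such pairs contribute at most $\mu^2$ in expectation.

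On $\mathcal G$, every other pair has one of finitely many relation lattices. Fix one of them and parametrize its pairs by $(B,D,D')$ as in (7). By (3), their expected contribution is at most $O(n^2)$ times

$$\int F\Big(U^{-1}\binom BD\Big)F\Big(U'^{-1}\binom B{D'}\Big)\,dD\,dD'\,dB.$$

For almost every $B$, the integral of the first factor over $D$ is at most $\prod_j\varphi_\pi(B^j)$. By (9) it vanishes unless this product is at most $e^{-\theta n}$. The integral of the second factor over $(B,D')$ is at most one. Hence

$$\mathbb E[Y^2\mathbf 1_{\mathcal G}]\le\mu^2+O(n^2e^{-\theta n}).\tag{11}$$

By (10) and (11), $\mathbb E[(Y-\mu)^2\mathbf 1_{\mathcal G}]$ is exponentially small, uniformly over the $n+1$ sums. The lemma follows from Chebyshev's inequality and a union bound. □

### 3.3 Proof of Theorem 1

Take $0<t<1/(e\gamma_k)$. By (4) and Lemmas 5 and 6, w.h.p. $\sigma_k(\Lambda)\ge(1-\eta)^{k+1}t$. If $\eta$ is small and $t$ is close to $1/(e\gamma_k)$, Lemma 4 gives $z_{C_k}\le e\gamma_k+\delta$.

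For the lower bound, choose $b_0$ and $X$ that nearly attain $\gamma(L)$. Multiplying $X$ by a constant slightly larger than one makes all its entropies $h(\pi X)$ positive. Each frame with $\chi(-Av)>0$ gives a cut (2) with $b\in Q$. Adding these cuts with weights $F(A)\chi(-Av)$ shows that they imply

$$(1+\eta)\sum_jY_js_j\ge Y_0.$$

By Lemma 8, w.h.p. they imply

$$\sum_js_j\ge\frac{1-\eta}{(1+\eta)(\mathbb E\psi(X)+\eta)}.$$

The right-hand side can be made larger than $e\gamma(L)-\delta$. This proves the second assertion. Choosing $L$ with $\gamma(L)$ close to $\gamma_k$ completes the proof of the first. □

## 4 The entropy problem in $\mathbb R^2$

For $a\in[1,2]$ put

$$\tau(a)=\frac{e^{a(\Psi(a)-1)}}{\Gamma(a)},\qquad g(a)=\big(1+\tau(a)\big)\frac{\Gamma(a)\,e^{(a-1)(1-\Psi(a))}}a.$$

Then $g$ is the function maximized in (1). We have $\tau(1)\approx0.207$ and $\tau(2)\approx0.315$. Also $\tau<1$ throughout $[1,2]$, since $\Psi<1/2$ and $\Gamma>0.88$ there.

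For $0<\tau<1$ let $L_\tau$ be the triangle with vertices

$$\Big(-\tau,\ \frac12\Big),\qquad\Big(1,\ \frac12\pm\frac{1+\tau}{2\tau}\Big).$$

Its slanted sides pass through $(0,0)$ and $(0,1)$, so it is a lattice-free triangle of Type 2.

**Theorem 2.** *We have $\gamma_2=\max_{1\le a\le2}g(a)$. If $a^*$ is a maximizer, then $\gamma(L_{\tau(a^*)})=\gamma_2$. Consequently, for every $\delta>0$, a random grid satisfies $|z_T-e\gamma_2|\le\delta$ w.h.p.*

Numerically, $a^*\approx1.24$, $\tau(a^*)\approx0.24$ and $\gamma_2\approx1.2200$.

Lemma 1 bounds $\gamma(L)$ by the width of $L$ and, separately, in terms of its area. These two bounds are not enough. We need a sharp inequality that uses both quantities at once.

### 4.1 An inequality for width, area and entropy

**Lemma 9.** *Let $L\subseteq\mathbb R^2$ be a body whose projection on the first axis has length $w$. For $0<\rho\le1$ and $a=1+\rho$,*

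$$\gamma(L)\le\frac1a\Big(\Gamma(a)\,w^{1-\rho}\,(2\operatorname{area}L)^\rho\Big)^{1/a}.$$

*Proof.* Let $\psi=\psi_{L-b}$ with $b\in\operatorname{int}L$, and let $X=(X_1,X_2)$ be admissible. Put

$$Z(x_1)=\int e^{-\psi(x_1,x_2)/\rho}\,dx_2,\qquad I=\int Z(x_1)^\rho\,dx_1.$$

Gibbs' inequality gives

$$\rho\,h(X_2\mid X_1)-\mathbb E\psi(X)\le\mathbb E\log Z(X_1)^\rho\le\log I-h(X_1).$$

Thus $(1-\rho)h(X_1)+\rho h(X)-\mathbb E\psi(X)\le\log I$. The same inequality holds for $\lambda X$ with $\lambda=a/\mathbb E\psi(X)$. Since $h(X_1)$ and $h(X)$ are nonnegative, we obtain $a\log\lambda-a\le\log I$, that is,

$$\frac1{e\,\mathbb E\psi(X)}\le\frac{I^{1/a}}a.$$

It remains to show that $I\le\Gamma(a)w^{1-\rho}(2\operatorname{area}L)^\rho$.

Let $[-w_-,w_+]$ be the projection of $L-b$ on the first axis. For $p,q\ge0$ let $\ell_\pm(p,q)$ be the length of the interval

$$\{x_2:\psi(\pm w_\pm p,x_2)\le p+q\}.$$

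This interval is nonempty, because $\min_{x_2}\psi(\pm w_\pm p,x_2)=p$. As $\psi$ is sublinear, the functions $\ell_\pm$ are concave and positively homogeneous on $\mathbb R_+^2$. So is $\ell=(w_+\ell_++w_-\ell_-)/w$.

Let $\xi,\xi'$ be independent exponential variables of mean one. Integrating over level sets gives

$$Z(\pm w_\pm p)=e^{-p/\rho}\,\mathbb E\,\ell_\pm(p,\rho\xi').$$

Put $H(p)=\mathbb E\,\ell(p,\rho\xi')$. By concavity of $x\mapsto x^\rho$,

$$I\le w\,\mathbb E\,H(\xi)^\rho.\tag{12}$$

The same computation with $\rho=1$ is an identity, and it gives

$$2\operatorname{area}L=\int e^{-\psi}=w\,\mathbb E\,\ell(\xi,\xi').\tag{13}$$

Since $\mathbb E\xi^\rho=\Gamma(a)$, Hölder's inequality yields

$$\mathbb E\,H(\xi)^\rho\le\big(\mathbb E\,\xi^{\rho-1}H(\xi)\big)^\rho\,\Gamma(a)^{1-\rho}.\tag{14}$$

Let $G$ be a Gamma variable of shape $\rho$, independent of $\xi'$. By homogeneity,

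$$\mathbb E\,\xi^{\rho-1}H(\xi)=\Gamma(\rho)\,\mathbb E\,\ell(G,\rho\xi')=\Gamma(a)\,\mathbb E\,\ell(G/\rho,\xi').$$

The variable $G$ has the law of $W\xi$, where $W$ is an independent $\mathrm{Beta}(\rho,1-\rho)$ variable, or $W=1$ if $\rho=1$. Since $\mathbb EW=\rho$, Jensen's inequality gives

$$\mathbb E\,\ell(G/\rho,\xi')\le\mathbb E\,\ell(\xi,\xi').$$

Together with (12)–(14), this shows that $I\le w\,\Gamma(a)(2\operatorname{area}L/w)^\rho$. □

### 4.2 Proof of Theorem 2

*Lower bound.* Fix $a\in[1,2]$ and write $\tau=\tau(a)$. A Gamma variable $G$ of shape $a$ satisfies

$$\mathbb EG=a,\qquad\mathbb E\log G=\Psi(a),\qquad h(G)=a+\log\Gamma(a)+(1-a)\Psi(a).$$

Hence $Y=e^{-h(G)}G$ has entropy zero, and $\mathbb E\log(Y/\tau)=0$. Let $\xi$ be independent of $Y$ and uniform on $[-\frac12,\frac12]$. By Lemma 3, the vector $X=(Y,Y\xi/\tau)$ is admissible.

Take $b$ to be the vertex $(-\tau,\frac12)$ of $L_\tau$, as Lemma 2 allows. Then $\psi_{L_\tau-b}(X)=Y/(1+\tau)$, and so

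$$\gamma(L_\tau)\ge\frac{(1+\tau)\,e^{h(G)-1}}a=g(a).$$

*Upper bound.* Let $L$ be a planar lattice-free body of lattice width $w$. After a unimodular map, this width is attained along the first axis. By [4, Theorems 2.1 and 2.2], we have $w\le1+2/\sqrt3$ and

$$\operatorname{area}L\le\frac{w^2}{2(w-1)}\quad(1<w\le2),\qquad\operatorname{area}L\le\frac{3w^2}{3w+1-\sqrt{1+6w-3w^2}}\quad(w>2).$$

If $w\le1+\tau(1)$, Lemma 1 gives $\gamma(L)\le w\le g(1)$. If $w>2$, then $\operatorname{area}L\le w$, and Lemma 1 gives $\gamma(L)\le\sqrt{w/2}<1.04<g(1)$.

In the remaining range, Lemma 9 and the area bound give, for every $a\in(1,2]$,

$$\gamma(L)\le\Phi(w,a):=\frac wa\big(\Gamma(a)(w-1)^{1-a}\big)^{1/a}.$$

Substituting the definition of $\tau$ shows that $\Phi(1+\tau(a),a)=g(a)$. If $\tau(1)<w-1\le\tau(2)$, then by continuity $w-1=\tau(a)$ for some $a\in(1,2]$, and so $\gamma(L)\le g(a)$. If $1+\tau(2)\le w\le2$, we use that $\Phi(w,2)=w/(2\sqrt{w-1})$ decreases on $(1,2]$. This gives $\gamma(L)\le g(2)$.

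The formula for $\gamma_2$ follows. Finally, $z_T$ lies between $z_{C_2}$ and the bound given by $L_{\tau(a^*)}$ alone, so Theorem 1 gives the last assertion. □

### 4.3 Triangles of Type 1

The Type 1 triangles are the images of $L=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ under affine unimodular maps.

**Proposition 1.** *Fix $\delta>0$. For a random grid, all split cuts and all Type 1 triangle cuts together give w.h.p. a bound of at most $e+\delta$.*

*Proof.* Every Type 1 cut has the form (2) with this $L$. If the rows of $A$ are dependent, the proof of Lemma 4 shows that the cut is a split cut.

Fix $0<t<1/e$. For each $b\in\operatorname{int}L$ we have $\int e^{-\psi_{L-b}}=4$. Hence the set of matrices $A$ with $\sum_j\psi_{L-b}(A^j)\le tn$ has volume

$$\frac{4^n(tn)^{2n}}{(2n)!}\le(et)^{2n}.$$

Average over $v$ and apply (3). Since $L$ has area two, the expected number of cuts from a 2-frame with mean coefficient at most $t$ is at most $2(et)^{2n}$.

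By Section 3.3, w.h.p. every split cut also has mean coefficient at least $t$. So w.h.p. the point with all coordinates equal to $1/(tn)$ satisfies both families. Now take $t$ close to $1/e$. □

## 5 More than two rows

Let $\kappa_k$ be the subspace flatness constant [17]. It is the least number such that every lattice-free body $L$ of dimension at most $k$ satisfies $\operatorname{vol}(\pi L)^{1/r}\le\kappa_k$ for some $r$ and some integer matrix $\pi$ with $r$ independent rows. Reis and Rothvoss [22] proved that $\kappa_k=O(\log^3(2k))$. The recent preprint [25] obtains $\kappa_k=O(\log(2k))$.

**Theorem 3.** *For every $k\ge1$,*

$$\tfrac15\sqrt{\log_2k}\ \le\ \gamma_k\ \le\ \kappa_k.$$

We do not determine the exact order of $\gamma_k$. The lower bound comes from a recursion. We divide the objective into two random parts, bound each part with a smaller cut, and then use one more integer variable to round up one of the two bounds.

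### 5.1 A doubling construction

A *certificate of strength $H$* in $\mathbb R^d$ consists of a compact convex set $D\ni0$, an admissible vector $X$ with values in $D$, and a point $b$, such that

$$(b+\lambda D)\cap\mathbb Z^d=\emptyset\qquad\text{for }0\le\lambda<H.$$

In this case $L=b+HD$ is a lattice-free body and $\psi_{L-b}(X)\le1/H$. Therefore $\gamma_d\ge H/e$.

**Lemma 10.** *A certificate of strength $H\ge1$ in $\mathbb R^d$ yields a certificate of strength at least $\sqrt{H^2+1/3}$ in $\mathbb R^{2d+1}$.*

*Proof.* Let $\xi$ be uniform on $[-\frac12,\frac12]$, and put $q=\exp\mathbb E\log(H+\xi)$. We use the symmetry of $\xi$ and the inequality $\log(1-x)\ge-4x/3$ on $[0,\frac14]$ to get

$$\frac qH=\exp\Big(\frac12\,\mathbb E\log\Big(1-\frac{\xi^2}{H^2}\Big)\Big)\ge1-\frac1{18H^2}.$$

Let $X^1,X^2$ be copies of $X$, independent of each other and of $\xi$. By Lemma 3, the vector

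$$X'=\Big(H+\xi,\ \frac{H+\xi}qX^1,\ \frac{H-\xi}qX^2\Big)$$

is admissible. It takes values in the compact convex set

$$D'=\Big\{(y,x^1,x^2):0\le y\le2H,\ \ x^1\in\frac yqD,\ \ x^2\in\frac{2H-y}qD\Big\},$$

which contains the origin. Put $b'=(\frac12-qH,\,b,\,b)$.

Suppose that $(y,x^1,x^2)\in\lambda D'$ and that $b'+(y,x^1,x^2)$ is integral. The given certificate, applied to the last two blocks, shows that $y\ge qH$ and $2H\lambda-y\ge qH$. Integrality of the first coordinate improves the first inequality to $y\ge qH+\frac12$. Adding the two inequalities, we obtain

$$\lambda\ge q+\frac1{4H}\ge H+\frac7{36H}\ge\sqrt{H^2+\tfrac13}.\qquad\square$$

### 5.2 Proof of Theorem 3

The upper bound follows from Lemma 1, since $r!\le r^r$.

In dimension one, $D=[-\frac12,\frac12]$, $b=\frac12$ and a uniform $X$ form a certificate of strength one. By Lemma 10, in dimension $2^t-1$ there is a certificate of strength at least $\sqrt{(t+2)/3}$. Take $t=\lfloor\log_2(k+1)\rfloor$ and use $e\sqrt3<5$. □

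## 6 Average-cost measure

We now return to ensembles with $m$ rows and $n\ge m$ rays. Let $\mathcal D_n^m$ be the model of [7], taken with real rays. Thus $f$ is uniform in $[0,1]^m$ and the rays are independent uniform unit vectors.

**Theorem 4.** *Let $m\ge5$, and let $K$ be $T$ or $C_k$. There is a finite number $\gamma_{K,m}$ such that, for every $n\ge m$ and Lebesgue-almost every ensemble $\mathcal E$ with $m$ rows and $n$ rays,*

$$\lim_{\epsilon\to0}\operatorname{avg}(K(\mathcal E),S(\mathcal E),\mathcal L_\epsilon)=\gamma_{K,m}.$$

*This also holds with probability one for $\mathcal E\sim\mathcal D_n^m$. As $m\to\infty$ with $k$ fixed, $\gamma_{T,m}\to\gamma_2$ and $\gamma_{C_k,m}\to\gamma_k$.*

The number $\gamma_{K,m}$ is $\mathbb E[z_K/z_S]$ for a random grid in $\Omega_m$. When the costs are spread over a wide range, only the $m$ cheapest rays matter. Changing their costs moves the associated grid by a diagonal matrix, and this action is ergodic.

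### 6.1 The effect of additional rays

We describe rays in the coordinates of the grid $\omega\in\Omega_m$, in which its own rays are $e_1,\dots,e_m$. Let $z_K(\omega,\tau)$ be the bound given by $K$ after we add the $2m$ rays $\pm\tau e_i$, each of unit cost.

Suppose instead that we add arbitrary rays of unit cost and $\ell_1$ norm at most $\tau$. Then the bound lies between $z_K(\omega,\tau)$ and $z_K(\omega)$. Indeed, each new ray is a convex combination of the rays $\pm\tau e_i$. By sublinearity, moving its weight to those rays preserves every cut.

**Lemma 11.** *Let $K$ be $T$ or $C_k$. For every $t>0$, the set $\{\omega:z_K(\omega)>t\}$ is open. Moreover, $z_K(\omega,\tau)\to z_K(\omega)$ as $\tau\to0$.*

*Proof.* Suppose that $z_K(\omega)>t$. By compactness, finitely many cuts exclude the simplex $\{s\ge0:\sum_js_j\le t\}$. By linear programming duality, some convex combination of them has all its coefficients below $1/t$. These coefficients vary continuously when the grid is perturbed. The coefficients of the same combination on the rays $\pm\tau e_i$ tend to zero with $\tau$. Both claims follow. □

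**Lemma 12.** *For $m\ge5$ there is a function $N$ on $\Omega_m$ with $\mathbb EN^2=O(m^6)$ such that, for almost every $\omega$ and all $\tau\ge0$,*

$$\frac{z_P(\omega)}{z_S(\omega,\tau)}\le\max\{1,\tau\}\,N(\omega).$$

*Proof.* By Håstad's theorem [15], there is a nonzero $a\in\Lambda^*$ with

$$\frac{\operatorname{dist}(av,\mathbb Z)}{|a|}\ge\frac{\operatorname{dist}(0,\omega)}{6m^2+1}.$$

Every coefficient of the split cut given by $a$ is at most $\max\{1,\tau\}|a|/\operatorname{dist}(av,\mathbb Z)$. We may therefore take

$$N=(6m^2+1)\,z_P/\operatorname{dist}(0,\omega).$$

Averaging over $v$ and using Siegel's formula for $\Lambda$, we see that the number of points of $\omega$ in a set of volume $V$ has mean $V$ and variance $V$. Hence

$$\Pr(z_P<t)\le\frac{t^m}{m!},\qquad\Pr(z_P>t)\le\frac{m!}{t^m},\qquad\Pr(\operatorname{dist}(0,\omega)<t)\le(2t)^m.\tag{15}$$

For $m\ge5$ this gives $\mathbb Ez_P^4=O(m^4)$ and $\mathbb E\operatorname{dist}(0,\omega)^{-4}=O(1)$. The Cauchy–Schwarz inequality finishes the proof. □

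The first two estimates in (15) also show that $z_P/m\to1/e$ in probability. Since $z_S\to e$, this proves the claim about the integer optimum made in the introduction.

### 6.2 Proof of Theorem 4

For $t\in\mathbb R^m$ with mean $\bar t$, let $\Delta_t=\operatorname{diag}(e^{t_i-\bar t})$. These maps preserve the measure on $\Omega_m$, and they act ergodically by Mautner's argument. Namely, each elementary shear and each coordinate translation can be conjugated arbitrarily close to the identity by the maps $\Delta_t$. An $L^2$ function invariant under all $\Delta_t$ is therefore invariant under these shears and translations. They generate a group that acts transitively on $\Omega_m$, so the function is constant.

Let $F\ge0$ be integrable on $\Omega_m$. The pointwise ergodic theorem for actions of $\mathbb R^m$ [18, Section 6.2] shows that, for almost every $\omega$,

$$\lim_{M\to\infty}\int_QF(\Delta_{Mu}\,\omega)\,du=\operatorname{vol}(Q)\,\mathbb EF\tag{16}$$

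for all rational boxes $Q$ with a vertex at the origin. By inclusion–exclusion, (16) holds for all rational boxes.

Since $F\ge0$, approximation from inside and outside has two further consequences. First, (16) holds for every polytope $Q$, even a polytope in $\mathbb R^n$ when the integrand uses only $m$ of the coordinates. Second, this property passes from $\omega$ to every $\Delta_t\omega$.

Call $\omega$ *generic* if it has this property for $N$ and for all the functions

$$F_l^-=\frac{z_K(\cdot,1/l)}{z_S},\qquad F_l^+=\frac{z_K}{z_S(\cdot,1/l)},\qquad l=1,2,\dots$$

By Lemmas 11 and 12, these functions are bounded by $N$ and converge to $z_K/z_S$ almost everywhere.

For a set $J$ of $m$ rays, with matrix $R_J$, let $\omega_J$ be the grid $R_J^{-1}(\mathbb Z^m-f)$ scaled to determinant one. For almost every ensemble, all the grids $\omega_J$ are defined and generic. Rescaling the rays preserves genericity, so the same holds almost surely under $\mathcal D_n^m$. Fix such an ensemble.

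Write $c_j=e^{Mu_j}$, where $M=\log(1/\epsilon)$ and $u$ is uniform on $[-1,0]^n$. Let $J$ index the $m$ smallest coordinates of $u$, and put

$$\lambda(u)=\min_{j\notin J}u_j-\max_{i\in J}u_i\ge0,$$

with $\lambda(u)=\infty$ if $n=m$. Rescale the variables so that they have unit costs. The rays in $J$ then define a multiple of the grid $\Delta_{Mu_J}\omega_J$. In its coordinates, a ray $j\notin J$ becomes $\operatorname{diag}(c_J)R_J^{-1}r^j/c_j$. This vector has $\ell_1$ norm at most $C_{\mathcal E}e^{-M\lambda(u)}$, where $C_{\mathcal E}\ge1$ depends only on the ensemble.

It follows that $\operatorname{gap}(K(\mathcal E),S(\mathcal E),c)$ is always at most $C_{\mathcal E}N(\Delta_{Mu_J}\omega_J)$. If $\lambda(u)\ge\delta$ and $M$ is large in terms of $\delta$ and $l$, the gap lies between the values of $F_l^-$ and $F_l^+$ at this grid.

For each $J$, apply (16) to the polytopes on which $\lambda(u)\ge\delta$ and $0\le\lambda(u)\le\delta$. The latter have total volume $O(\delta)$. So every limit point of the average lies in

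$$\big[\mathbb EF_l^--O(\delta),\ \mathbb EF_l^++O(\delta)\big].$$

Let $\delta\to0$ and then $l\to\infty$. By dominated convergence, the limit exists and equals $\gamma_{K,m}=\mathbb E[z_K/z_S]$.

Finally, by Theorems 1 and 2, the ratio $z_K/z_S$ is within any fixed distance of the claimed limit outside an event of probability at most $e^{-\theta m}$. By Lemma 12 and the Cauchy–Schwarz inequality, that event contributes $O(m^3e^{-\theta m/2})$ to the expectation. □

## 7 Implications for the pure integer case

Consider the corner relaxation of a pure integer program,

$$\min\Big\{cy\;:\;x=f+\sum_{j=1}^nq^jy_j,\quad x\in\mathbb Z^m,\quad y\in\mathbb Z^n_+\Big\}.\tag{GP}$$

We allow the cuts to use the integrality of both $x$ and $y$. Formally, we regard (GP) as an ensemble with $m+n$ rows, by appending the identity matrix to the rays and zeros to $f$. For a prime $p$, choose $f,q^1,\dots,q^n$ independently and uniformly from $\frac1p\{0,\dots,p-1\}^m$.

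**Theorem 5.** *Fix $k\ge1$ and $\delta>0$. There is $\theta>0$ such that, for all large $n$, all $1\le m<n$ and every fixed cost vector $c>0$,*

$$\limsup_{p\to\infty}\ \Pr\big(|\operatorname{gap}(C_k,S,c)-\gamma_k|>\delta\big)\le e^{-\theta n}.$$

*The same holds with $T$ and $\gamma_2$ in place of $C_k$ and $\gamma_k$.*

*Proof.* With probability tending to one as $p\to\infty$, the vectors $pq^j$ span $\mathbb F_p^m$. Condition on this event. The set of $y\in\mathbb Z^n$ for which $x$ is integral is then a uniform coset of a uniform sublattice $\Lambda'$ with $\mathbb Z^n/\Lambda'\cong\mathbb F_p^m$. The $m+n$ rows generate the dual of $\Lambda'$. Hence the cuts of (GP) are exactly the cuts (2) of this grid.

Apply $\operatorname{diag}(c)$ to the grid and scale it to determinant one. By the equidistribution of Hecke points ([10], or [14] for $m=1$), the resulting lattice converges in law to a Haar lattice as $p\to\infty$. Adding an independent uniform vector of $[0,1)^n$ to the original coset makes its translation exactly uniform. This perturbation tends to zero after the scaling. So the normalized grid converges in law to a random grid in $\Omega_n$.

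By the portmanteau theorem, it suffices to find an open set of grids, of Haar measure at least $1-e^{-\theta n}$, on which the gap is within $\delta$ of its limit. For small $\eta>0$, take the set defined by

$$z_S>e-\eta,\qquad z_{C_k}>e\gamma_k-\eta,\qquad\sigma_1>\frac1{e+\eta},\qquad\sigma_k>\frac1{e\gamma_k+\eta}.$$

It is open by Lemma 11 and the continuity of $\sigma_k$, which is proved in Appendix B. It has the required measure by Section 3.3. On this set Lemma 4 supplies the matching upper bounds for $z_S$ and $z_{C_k}$.

For the triangle closure, take $k=2$, replace $z_{C_k}$ by $z_T$, and use Theorem 2. □

# Appendix

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\psi=\psi_{L-b}$, and let $\psi'$ be the gauge of $\pi(L-b)$. Then $\psi'(\pi x)\le\psi(x)$, and $\int e^{-\lambda\psi'}=r!\operatorname{vol}(\pi L)/\lambda^r$ for $\lambda>0$. For admissible $X$, Gibbs' inequality gives

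$$0\le h(\pi X)\le\lambda\,\mathbb E\psi(X)+\log\frac{r!\operatorname{vol}(\pi L)}{\lambda^r}.$$

The choice $\lambda=r/\mathbb E\psi(X)$ proves the bound.

A lattice-free interval has length at most one, so $\gamma_1\le1$. For equality take $L=[0,1]$, $b=\frac12$, and $X$ with density $e^{1-2e|x|}$. Then $h(X)=0$ and $\mathbb E\psi(X)=1/e$. □

*Proof of Lemma 2.* Let $o$ be the centroid of $L$, and put $b'=(1-\eta)b+\eta o$. Then

$$L-b'=(1-\eta)(L-b)+\eta(L-o).$$

Both summands contain the origin, so $L-b'$ contains each of them. This gives the first inequality. The classical inclusion $-(L-o)\subseteq d(L-o)$ yields

$$-(L-b')\subseteq L-L\subseteq(d+1)(L-o)\subseteq\frac{d+1}\eta(L-b'),$$

which is the second. □

*Proof of Lemma 3.* By induction it suffices to treat $X=(Y,wX^1)$. Its first moment is finite by independence.

Let $\pi$ be an integer matrix with independent rows. Unimodular row operations do not change $h(\pi X)$. They bring $\pi$ to the form

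$$\begin{pmatrix}\pi_1&0\\\pi_2&\pi_3\end{pmatrix},$$

where $\pi_1$ and $\pi_3$ have independent rows. Either block row may be absent, in which case its terms below are omitted. By the chain rule, and because conditioning does not increase entropy,

$$\begin{aligned}h(\pi X)&\ge h(\pi_1Y)+h(\pi_2Y+w\pi_3X^1\mid Y)\\&=h(\pi_1Y)+h(\pi_3X^1)+\operatorname{rank}(\pi_3)\,\mathbb E\log w\ \ge\ 0.\qquad\square\end{aligned}$$

## B Continuity of $\sigma_k$

Fix $n$ and $0<\eta<1$. Let $\Lambda'$ be a lattice whose dual is $\Lambda^*(I+E)$, where all entries of $E$ have absolute value at most $\delta$.

Take any $t>\sigma_k(\Lambda)$. As in the first step of Lemma 5, there are a frame $A$ of $\Lambda^*$ and a lattice-free gauge $\psi$ satisfying (6) with $\bar\psi(A)<t/(1-\eta)$. By sublinearity and (6),

$$\psi\big(A(I+E)e_j\big)\le\psi(A^j)+C_1\delta\sum_i\psi(A^i).$$

Averaging over $j$ and letting $t$ decrease to $\sigma_k(\Lambda)$, we get

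$$\sigma_k(\Lambda')\le\frac{1+C_1n\delta}{1-\eta}\,\sigma_k(\Lambda).$$

The same argument applies with the two lattices exchanged. Letting $\delta\to0$ and then $\eta\to0$ proves that $\sigma_k$ is continuous. □
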